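# The Cost of Learning Collusion-resistant Posted Prices from Sales

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferreira, Gafni and Resnick showed that with a single bidder and a known prior, a posted price can give the miner the optimal revenue while resisting all incentive-compatible and individually rational collusion. We ask how much of this survives when the prior is unknown. In each of $T$ blocks, a protocol posts a price and a burn to one new bidder with an i.i.d. value in $[0,1]$, and sees only whether she buys. With probability $1-\delta$, for a fixed $\delta\le 1/16$, all of its offers must be collusion-free.

When this is required for all regular priors, we prove a lower bound on the miner's revenue loss for each individual regular prior whose monopoly price excludes some bidders. One protocol matches all of these bounds, up to logarithmic factors and constants that depend on the prior. The optimal loss is $\tilde\Theta(T^{3/5})$ for the uniform prior and $\tilde\Theta(T^{2/3})$ in the worst case, compared with $\tilde O(\sqrt T)$ when collusion is ignored. Without burning, the loss is linear. When collusion-freeness is required for non-regular priors too, the share of the optimal revenue that can be guaranteed in the long run falls to $\Theta(\delta)$, even if all past values are observed.

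## 1 Introduction

Roughgarden [15] asked for transaction fee mechanisms that are truthful for users, truthful for the miner, and immune to agreements between the two. Under the original collusion notions these goals conflict [2, 3, 8], and even with one bidder they leave the miner with zero revenue [8]. Ferreira, Gafni and Resnick [6] found a way around this. They count only collusion that is itself incentive-compatible (IC) and ex-ante individually rational (IR). For one bidder with a regular prior, a price $p$ with burn $\beta$ resists such collusion exactly when $\beta\le p\le\mu(\beta)$, where $\mu(\beta)$ is the monopoly price of a seller with cost $\beta$. In particular, the miner can collect the full monopoly revenue with nothing burned.

This guarantee depends on the prior, which a protocol has to learn. Our starting observation is that the usual way of learning it is unavailable. The evidence that a price is low enough comes from trying higher prices, and those trials must resist collusion as well.

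**Example 1.1 (A price experiment, informal).** Values are uniform between 0 and 10 USD, so the best price is 5 USD. The protocol does not know this. It has learned the demand at all prices up to 4 USD, and now wants to try 4.50 USD.

*However*, its data are consistent with a market in which nobody would pay more than 4.25 USD. In that market the miner and the bidder would both welcome a cashback of 0.50 USD. The protocol cannot tell whether the experiment is collusion-free until it has run it.

**Example 1.2 (The experiment, revisited).** Suppose that the protocol charges 4.50 USD and burns the entire payment. Any cashback now leaves the miner with a loss, so the experiment is collusion-free in every market.

*However*, the miner earns nothing from it. To justify a small burn at 4.50 USD, the protocol needs accurate data about still higher prices, and these must also be paid for by burning.

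Burning, which is unnecessary when the prior is known, is thus what makes learning possible. We determine how much revenue this costs.

Dependence on the prior is also central for Ganesh, Thomas and Weinberg [9, 10]. They study the related notion of off-chain influence proofness, show that it forces nontrivial simple plaintext mechanisms to depend on the prior, and ask when on-chain data can supply that prior. Their notion fixes the burn at exactly the virtual value of the price. The notion of [6] imposes only an inequality, which leaves room for a safety margin. Posted prices that adapt across blocks are studied in [7], without this collusion constraint.

Learning a price from sales goes back to Kleinberg and Leighton [13]. For regular priors, Singla and Wang [16] obtain loss $O(\sqrt T\log T)$. We use their half-concavity property and adapt their search routine. Chen [1] and Jia, Li and Ravi [12] show that requiring monotone prices leads to loss $\tilde\Theta(T^{3/4})$ for Lipschitz unimodal revenue. Like Chen, we compare two environments up to a stopping time, although our constraint depends on the unknown environment, as in safe exploration [17]. Measuring the difficulty of an individual instance by its flatness near the optimum is familiar from convex optimization [18], and instance-wise bounds for pricing with richer feedback appear in [4]. To our knowledge, no earlier work bounds the cost of learning under the collusion constraint of [6].

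### 1.1 Our Results

We keep the deterministic single-bidder mechanisms of [6] and repeat them over $T$ blocks, with myopic participants and i.i.d. values that have a density on $[0,1]$. The protocol observes only sales. Its *loss* is the shortfall of the miner's total expected revenue from $T$ times the monopoly revenue.

Let $w_F(\epsilon)$ be the probability that a value drawn from $F$, if used as a price, earns within $\epsilon$ of the monopoly revenue. Define

$$\Psi_F(T,L)=\inf_{\epsilon>0}\left\{T\epsilon+\frac{L}{\epsilon\,w_F(\epsilon)}\right\}.$$

The first term is the cost of settling for an $\epsilon$-optimal price. The second is the burn needed to certify such a price.

First, consider protocols that are collusion-free in all blocks with probability $1-\delta$, for every regular prior, where $\delta\le1/16$. On *each* regular $F$ whose monopoly price excludes some bidders, every such protocol loses $\Omega_F(\min\{T,\Psi_F(T,\ln\frac1\delta)\})$, even if it was tuned for $F$ (Theorem 3.3). A single such protocol loses $O(\sqrt{\log T})\cdot\Psi_F(T,\ln\frac{2T}\delta)$ on all regular priors (Theorem 3.9). For $\delta=1/T$, the two bounds differ by a factor of $O_F(\sqrt{\log T})$. The resulting exponent of $T$ is $3/5$ for the uniform prior and $2/3$ in the worst case, and every exponent in $(1/2,2/3]$ occurs (Corollary 3.10).

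Second, suppose that the guarantee must also cover non-regular priors. Then on the uniform prior the miner gets at most a $4\delta$ fraction of the monopoly revenue, however many values the protocol has seen (Theorem 4.1). A $\delta/64$ fraction is attainable in the long run on every prior (Proposition 4.2). So the zero-revenue barrier that [6] removed returns as $\delta\to0$.

## 2 Model and Preliminaries

### 2.1 Transaction Fee Mechanisms

Each block has room for one transaction and has one bidder. A *prior* is a distribution $F$ on $[0,1]$ with a density $f$. We write $S=1-F$, so $S$ is continuous, $S(0)=1$ and $S(1)=0$. By [6], the deterministic truthful mechanisms that resist IC+IR collusion are posted prices with a constant burn, so we consider only these.

**Definition 2.1 (Offer and revenue).** An *offer* is a pair $(p,\beta)$ with $0\le\beta\le p\le1$. The bidder buys if her value is at least $p$. She then pays $p$, of which $\beta$ is burned. For all $p,\beta\in[0,1]$, let

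$$R_\beta(p)=(p-\beta)S(p).$$

Let $\mu(\beta)$ be the smallest maximizer of $R_\beta$ on $[\beta,1]$. We abbreviate $R=R_0$, $\mu=\mu(0)$ and $R^*=R(\mu)>0$.

As shown in [6], an IC collusion against an offer amounts to another posted price $p'$ with the same burn. The bidder wants a lower price, and the miner gains exactly when $R_\beta(p')>R_\beta(p)$. This is the criterion behind Theorems 3.5 and 3.6 of [6], and we take it as our definition.

**Definition 2.2 (Collusion-free offer).** The offer $(p,\beta)$ is *collusion-free* for $F$ if $R_\beta(p')\le R_\beta(p)$ for all $p'\in[\beta,p]$.

A fully burned offer $(p,p)$ is collusion-free for every prior.

*Remark 2.3.* One could also count a collusion that leaves the miner indifferent. Our lower bounds would continue to hold, since the requirement becomes stronger. So would Theorem 3.9, because at each offer of its policy, every $p'\in[\beta,p)$ is strictly worse for the miner.

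### 2.2 The Learning Desiderata

There are $T\ge2$ blocks, and the bidders' values $v_1,\dots,v_T$ are drawn independently from $F$. The miner and the bidder of a block know $F$ and care only about that block. The protocol does not know $F$.

**Definition 2.4 (Policy, loss and burn).** A *policy* announces an offer $(p_t,\beta_t)$ before block $t$. The offer is a function of a random seed and of the earlier sales $Y_s=\mathbf 1[v_s\ge p_s]$, $s<t$. The policy is *$\delta$-collusion-free* on a class of priors if, for every $F$ in the class,

$$\Pr\nolimits_F[\text{all } T \text{ offers are collusion-free for }F]\ge1-\delta .$$

Its loss and its burn on $F$ are

$$\mathrm{Loss}_F=\mathbb E_F\sum_{t=1}^T\big(R^*-R_{\beta_t}(p_t)\big),\qquad \mathrm{Burn}_F=\mathbb E_F\sum_{t=1}^T\beta_tS(p_t).$$

Each block loses between $0$ and $1$. Since $R_\beta=R-\beta S$, we have $\mathrm{Loss}_F\ge\mathrm{Burn}_F$.

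*Remark 2.5.* Under a posted price, bidding $p$ when $v\ge p$ and $0$ otherwise is as good as bidding truthfully. The miner and the bidder can therefore hide everything except the sale at no cost, which is why we let the policy rely only on sales. Theorem 3.3 needs this restriction. Theorem 4.1 does not.

### 2.3 Regular Priors and Their Width

**Definition 2.6 (Regularity).** A prior is *regular* if $1/S$ is convex on $\{p\in[0,1]:S(p)>0\}$.

This is a standard reformulation of the condition that the virtual value $\phi(v)=v-S(v)/f(v)$ is non-decreasing [5]. For a positive differentiable density, $\phi'$ and $(1/S)''$ both have the sign of $2f^2+Sf'$.

The next lemma collects known facts, with proofs for completeness. Part (a) is the half-concavity of [16]. Part (b) is the concavity of revenue in the probability of sale.

**Lemma 2.7.** *Let $F$ be regular and $\beta\in[0,1]$.*

*(a) $R_\beta$ is concave and strictly increasing on $[\beta,\mu(\beta)]$, and non-increasing on $[\mu(\beta),1]$. Also, $\mu\le\mu(\beta)$.*

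*(b) If $x<y<z$ and $S(z)>0$, then*
$$\big(R(z)-R(y)\big)\big(S(x)-S(y)\big)\le\big(R(y)-R(x)\big)\big(S(y)-S(z)\big).$$

*(c) If $\beta\le x\le y$, then $R_\beta(y)-R_\beta(x)\le y-x$.*

*Proof.* Let $x<z$ with $S(z)>0$, and let $y=\lambda x+(1-\lambda)z$ with $0<\lambda<1$. Regularity says that

$$\frac1{S(y)}\le\frac{\lambda}{S(x)}+\frac{1-\lambda}{S(z)}.\tag{1}$$

Multiplying by $(z-x)S(x)S(y)S(z)$ and rearranging shows that (1) is equivalent to (b).

For $x\ge\beta$, inequality (1) also gives

$$R_\beta(y)\ge\lambda'R_\beta(x)+(1-\lambda')R_\beta(z),\qquad \lambda'=\frac{\lambda/S(x)}{\lambda/S(x)+(1-\lambda)/S(z)}\in(0,\lambda].$$

If $S(\beta)=0$, then $\mu(\beta)=\beta$ and the first sentence of (a) is trivial. Otherwise $S(\mu(\beta))>0$. Taking $z=\mu(\beta)$ shows that $R_\beta$ strictly increases on $[\beta,\mu(\beta)]$. Concavity on this interval then follows from $\lambda'\le\lambda$. Taking $x=\mu(\beta)$ shows that $R_\beta$ is non-increasing afterwards, as long as $S>0$. Beyond that it is zero. Next, every $p<\mu$ has $R(p)-\beta S(p)<R^*-\beta S(\mu)$, so $\mu(\beta)\ge\mu$.

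Part (c) holds because $R_\beta(y)\le(y-\beta)S(x)$. ∎

In particular, $(p,\beta)$ is collusion-free whenever $\beta\le p\le\mu(\beta)$.

**Definition 2.8 (Width).** For a regular $F$ and $\epsilon>0$, the prices with $R(p)\ge R^*-\epsilon$ form an interval $[l_\epsilon,r_\epsilon]$ that contains $\mu$. Its *width* is $w_F(\epsilon)=S(l_\epsilon)-S(r_\epsilon)$. The function $\Psi_F$ is defined from $w_F$ as in Section 1.1.

The width is non-decreasing in $\epsilon$, and it equals $1$ for $\epsilon\ge R^*$.

**Lemma 2.9.** *Let $F$ be regular. For $0<\epsilon<R^*$, we have $w_F(\epsilon)\ge\epsilon S(l_\epsilon)/R^*\ge\epsilon$. Moreover, for $L>0$:*

*(a) $\Psi_F(T,L)\ge2\sqrt{TL}$;*

*(b) $\Psi_F(T,L)\le2T^{2/3}L^{1/3}$ if $L\le T$;*

*(c) $\Psi_F(T,cL)\le\sqrt c\,\Psi_F(T,L)$ if $c\ge1$.*

*Proof.* Since $R$ is continuous and $R(0)=R(1)=0$, both endpoints $l_\epsilon,r_\epsilon$ have revenue $R^*-\epsilon$. Using $S(l_\epsilon)\ge S(\mu)$,

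$$\frac{S(r_\epsilon)}{S(l_\epsilon)}=\frac{l_\epsilon}{r_\epsilon}\le\frac{l_\epsilon}{\mu}\le\frac{R(l_\epsilon)}{R^*}=1-\frac\epsilon{R^*}.$$

Together with $S(l_\epsilon)\ge S(\mu)\ge R^*$, this proves the first claim. Part (a) follows from $w_F\le1$. For (b), take $\epsilon=(L/T)^{1/3}$. For (c), replace $\epsilon$ by $\sqrt c\,\epsilon$ and use the monotonicity of $w_F$. ∎

## 3 The Regular Case

**Example 3.1 (The price experiment, formal).** Rescale Example 1.1 to $[0,1]$. Under the uniform prior, the offer $(0.45,0)$ is collusion-free. Now take the density that equals $1$ on $[0,0.4]$ and $24$ on $(0.4,0.425]$. This prior is regular, and it agrees with the uniform prior at all prices up to $0.4$. Under it, no offer $(0.45,\beta)$ with $\beta<0.425$ is collusion-free.

A single sale at price $0.45$ refutes this alternative. The lower bound needs an alternative that is much harder to refute.

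### 3.1 A Lower Bound for Each Prior

We choose a burn level $\gamma$ and cut off the top of the curve $R_\gamma$. The resulting prior is regular and close to $F$. It differs from $F$ only at prices where it requires a burn of at least $\gamma$.

**Lemma 3.2.** *Let $F$ be regular and $0<\epsilon\le R^*/4$. Put $l=l_\epsilon$, $w=w_F(\epsilon)$ and $\gamma=\epsilon/(4w)$. There is a regular prior $\tilde F$, with $\tilde S=1-\tilde F$, such that:*

*(a) $\tilde S=S$ on $[0,l]$;*

*(b) $\tilde S\le S\le(1+\xi)\tilde S$ on $[0,1]$, where $\xi=5\epsilon/(2R^*)$;*

*(c) no offer with $p>l$ and $\beta<\gamma$ is collusion-free for $\tilde F$.*

*Proof.* Let $r=r_\epsilon$ and $c=R_\gamma(l)$. Lemma 2.9 gives $\gamma S(l)\le R^*/4$, so

$$c=R^*-\epsilon-\gamma S(l)\ge R^*/2.$$

In particular, $\gamma<l$. Define

$$\tilde S(p)=\begin{cases}S(p)&p\le l,\\ \min\{S(p),\,c/(p-\gamma)\}&p>l.\end{cases}$$

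Since $c/(l-\gamma)=S(l)$, this function is absolutely continuous. It is non-increasing from $1$ to $0$, so it defines a prior satisfying (a). For $p\le l$ we have $R(p)\le R(l)$ and $S(p)\ge S(l)$, hence $R_\gamma(p)\le c$. Therefore, wherever $S>0$,

$$1/\tilde S(p)=\max\{1/S(p),\,(p-\gamma)/c\}.$$

This is a maximum of convex functions, so $\tilde F$ is regular.

For (b), we bound $R_\gamma$ from above. If $p\in[l,r]$, then

$$R_\gamma(p)-c=R(p)-R(l)+\gamma\big(S(l)-S(p)\big)\le\epsilon+\gamma w=5\epsilon/4.$$

If $p>r$ and $S(p)>0$, apply Lemma 2.7(b) to $\mu<r<p$. Since $0<S(\mu)-S(r)\le w$, it gives

$$R(p)-R(r)\le-\frac\epsilon w\big(S(r)-S(p)\big)\le-\gamma\big(S(r)-S(p)\big),$$

that is, $R_\gamma(p)\le R_\gamma(r)$. So wherever $\tilde S\ne S$, we have $S/\tilde S=R_\gamma/c\le1+5\epsilon/(4c)\le1+\xi$.

For (c), let $p>l$ and $\beta<\gamma$. Then $(p-\gamma)\tilde S(p)\le c$, and hence $\tilde S(p)<S(l)$. It follows that

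$$(p-\beta)\tilde S(p)\le c+(\gamma-\beta)\tilde S(p)<c+(\gamma-\beta)S(l)=(l-\beta)\tilde S(l).$$

The miner strictly gains from lowering the price to $l\in(\beta,p)$. ∎

**Theorem 3.3.** *Let $0<\delta\le1/16$, and consider any policy that is $\delta$-collusion-free on regular priors. For every regular $F$ and every $0<\epsilon\le R^*/4$,*

$$\mathrm{Loss}_F\ge\frac{R^*}{12}\,T\epsilon\qquad\text{or}\qquad\mathrm{Burn}_F\ge\frac{(R^*)^2F(l_\epsilon)}{100}\cdot\frac{\ln(1/\delta)}{\epsilon\,w_F(\epsilon)}.\tag{2}$$

*Consequently, if $F(\mu)>0$, there is a constant $c_F>0$, depending only on $F$, such that*

$$\mathrm{Loss}_F\ge c_F\min\{T,\ \Psi_F(T,\ln(1/\delta))\},$$

*and such that $\mathrm{Loss}_F\ge c_FT$ if the policy never burns.*

*Proof.* Use the notation of Lemma 3.2. We may assume $F(l)>0$, since otherwise (2) is trivial. Let $\tau$ be the first block with $p_t>l$ and $\beta_t<\gamma$, and let $\tau=T+1$ if there is none. Put $\pi=\Pr_F[\tau\le T]$ and $\tilde\pi=\Pr_{\tilde F}[\tau\le T]$. By Lemma 3.2(c), $\tilde\pi\le\delta$.

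*Case 1: $\pi<1/2$.* Consider a block before $\tau$. If $p_t\notin(l,r_\epsilon]$, the block loses at least $\epsilon$. Otherwise $\beta_t\ge\gamma$, and it loses at least $\gamma S(r_\epsilon)\ge\frac\epsilon4\cdot\frac34R^*$, because $S(r_\epsilon)\ge R(r_\epsilon)$. Either way it loses at least $R^*\epsilon/6$. With probability above $1/2$, all $T$ blocks come before $\tau$. This gives the first alternative.

*Case 2: $\pi\ge1/2$.* We use a standard change of measure (see, e.g., [11]). Let $\mathrm{kl}(q,q')$ be the Kullback–Leibler divergence between Bernoulli distributions. Recall that $\mathrm{kl}(q,q')\le(q-q')^2/(q'(1-q'))$.

Consider an offer $(p,\beta)$ made before $\tau$. If $p\le l$ or $S(p)=0$, the two priors give it the same sale probability. Otherwise $\beta\ge\gamma$, and Lemma 3.2(b) yields

$$\mathrm{kl}\big(S(p),\tilde S(p)\big)\le\frac{\xi^2\tilde S(p)}{1-\tilde S(p)}\le\frac{\xi^2}{\gamma F(l)}\,\beta S(p).$$

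So the information from a block is at most proportional to its expected burn.

The seed and the sales before $\tau$ determine whether $\tau\le T$. Apply data processing and the chain rule to this stopped transcript:

$$\mathrm{kl}(\pi,\tilde\pi)\le\mathbb E_F\sum_{t<\tau}\mathrm{kl}\big(S(p_t),\tilde S(p_t)\big)\le\frac{25\,\epsilon w}{(R^*)^2F(l)}\,\mathrm{Burn}_F .$$

On the other hand, $\mathrm{kl}(\pi,\tilde\pi)\ge\pi\ln(1/\tilde\pi)-\ln2\ge\frac14\ln(1/\delta)$, because $\delta\le1/16$. This gives the second alternative.

Now suppose that $F(\mu)>0$. As $\epsilon\to0$ we have $l_\epsilon\to\mu$, so some $\epsilon_0\in(0,R^*/4]$ has $F(l_{\epsilon_0})>0$. A policy that never burns must satisfy the first alternative at $\epsilon_0$, so its loss is linear.

For a general policy, write $\Psi=\Psi_F(T,\ln(1/\delta))$ and apply (2) with $\epsilon=\min\{\epsilon_0,\Psi/(2T)\}$. Since $T\epsilon\le\Psi/2$, the definition of $\Psi$ gives $\ln(1/\delta)/(\epsilon w_F(\epsilon))\ge\Psi/2$. Also $F(l_\epsilon)\ge F(l_{\epsilon_0})$ and $\mathrm{Loss}_F\ge\mathrm{Burn}_F$. Each alternative therefore implies the stated bound. ∎

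### 3.2 A Matching Policy

The policy starts by burning everything and lowers the burn in stages. Each stage uses prices that are already certified at the current burn to find a price that is safe at the next one. Later stages need more accurate estimates and so last longer, but they burn less per block. Throughout, let

$$L=\ln(2T/\delta),\qquad m=\lceil\log_{3/2}T\rceil,\qquad\Lambda=mL.$$

**Probes.** A *probe* of $p$, with accuracy $\eta$ and cap $\gamma$, posts $(p,\min\{p,\gamma\})$ for $\lceil L/\eta^2\rceil$ blocks and returns the fraction $\hat S(p)$ of sales. For a regular prior, its offers are collusion-free whenever $p\le\mu(\gamma)$. The probe is *accurate* if $|\hat S(p)-S(p)|\le\eta$. By Hoeffding's inequality, given the past, it is inaccurate with probability at most $2e^{-2L}=\delta^2/(2T^2)$.

**Approaching the peak from below.** The routine $\mathrm{Climb}(\beta,x,b)$ takes $\beta\le x\le b$. It adapts the trisection and bisection of Singla and Wang [16]. Each probe gives an estimate $\hat g(p)=(p-\beta)\hat S(p)$ of $g(p)=R_\beta(p)$. Here $\beta$ only specifies the objective. The accuracy $\eta$ and the cap of the probes are set by the caller.

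1. Start with the interval $[x,b]$ and repeat the following $m$ times. Probe the two trisection points $s\le s'$. If $\hat g(s)<\hat g(s')-2\eta$, discard the left third. Otherwise discard the right third.
2. Probe the left endpoint of the remaining interval. Among all probes so far in this call, take one with the largest estimate. Let $z$ be its price, and let $\theta=\hat g(z)-3\eta$.
3. Start with the interval $[x,z]$ and repeat the following $m$ times. Probe the midpoint. It becomes the left endpoint if its estimate is at most $\theta$, and the right endpoint otherwise. Return the final left endpoint.

The routine makes $3m+1$ probes. All probed prices and the output lie in $[x,b]$.

**Lemma 3.4.** *Let $F$ be regular and $u=\min\{b,\mu(\beta)\}$. Suppose that $x\le u$, that $\eta\ge1/T$, and that all probes are accurate. Then the output $y$ satisfies $y\le u$ and $g(y)\ge g(u)-10\eta$. Moreover, either $y=x$ or $g(y)\le g(u)-\eta$.*

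*Proof.* By Lemma 2.7(a), $g$ is concave and increasing on $[x,u]$, and non-increasing on $[u,b]$. We first show that some price probed in Steps 1 and 2 has $g\ge g(u)-4\eta$.

If a left third is discarded, then $g(s)<g(s')$, so $s<u$ and this step does not discard $u$. If $u$ is discarded with a right third, then $0<u-s'\le s'-s$ and $g(s')-g(s)\le4\eta$. Concavity gives $g(u)-g(s')\le4\eta$. If $u$ is never discarded, the final left endpoint is at most $(2/3)^m\le\eta$ below $u$, and Lemma 2.7(c) applies. In all cases, $\hat g(z)\ge g(u)-5\eta$.

In Step 3, the right endpoint always has an estimate above $\theta$. At the end it is at most $\eta$ above $y$. Lemma 2.7(c) gives $g(y)\ge\theta-2\eta\ge g(u)-10\eta$.

If $y\ne x$, then $y$ has an estimate of at most $\theta$, so $g(y)\le g(z)-\eta\le g(u)-\eta$. Since $y\le z$ and $g(y)<g(z)$, we also have $y<u$. ∎

The policy does not know the width of the prior. It first tries a schedule that burns little and suits wide priors. If a test shows that the prior is too narrow, it restarts with a schedule that may burn twice as much.

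**Definition 3.5 (The descending-burn policy).** If $T<8\Lambda$, always post $(0,0)$. Otherwise let $K\ge1$ be the integer with $8^K\Lambda\le T<8^{K+1}\Lambda$, and perform *runs* $j=0,1,\dots,K-1$ until one of them commits. Run $j$ uses

$$\gamma_k=8^{-k},\qquad\eta_k=2^{-j}4^{-k},\qquad h_k=\eta_k/\gamma_k=2^{k-j}.$$

It starts from $a_0=0$ and $b_0=1$, and has *stages* $k=1,\dots,K-j$. All probes of stage $k$ have accuracy $\eta_k$ and cap $\gamma_{k-1}$. The stage proceeds as follows.

1. Set $b_k=\mathrm{Climb}(\gamma_k,\max\{a_{k-1},\gamma_k\},b_{k-1})$.
2. Set $a_k=\mathrm{Climb}(0,a_{k-1},b_k)$.
3. If $k=K-j$, *commit*: post $(a_k,0)$ in all remaining blocks.
4. Otherwise, probe $a_k$ and $b_k$. The stage *passes* if $\hat S(a_k)-\hat S(b_k)\ge2h_k$. If not, it *fails*, and the run is abandoned.

Whatever the estimates are, we have $a_{k-1}\le a_k\le b_k\le b_{k-1}$ and $b_k\ge\gamma_k$, so all calls are well defined. Run $K-1$ has a single stage, so some run commits.

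For the analysis, we let the policy continue past block $T$ if it has not yet committed. This only adds offers and loss. It makes at most $K^2(6m+4)\le8^Km\le T$ probes, so all of them are accurate with probability at least $1-\delta/T$. The next three lemmas assume this event, and concern a fixed run and a regular prior.

**Lemma 3.6.** *After each stage $k$, we have $b_k\le\mu(\gamma_k)$ and $a_k\le l_{\eta_k}\le\mu$. All offers of the run are collusion-free.*

*Proof.* The inequalities hold for $k=0$, since $\mu(1)=1$. Suppose that they hold for $k-1$. Then $a_{k-1}\le\mu\le\mu(\gamma_k)$. Also $\eta_k\ge4^{-K}\ge1/T$. So Lemma 3.4 applies to both calls, and gives $b_k\le\mu(\gamma_k)$ and $a_k\le\mu$.

It also gives $a_k=a_{k-1}$ or $R(a_k)\le R^*-\eta_k$. In the first case, $a_k\le l_{\eta_{k-1}}\le l_{\eta_k}$. In the second, $a_k\le l_{\eta_k}$ because $R$ strictly increases on $[0,\mu]$.

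Stage $k$ probes only prices up to $b_{k-1}\le\mu(\gamma_{k-1})$, so its probes are collusion-free. A committed offer is collusion-free because $a_k\le\mu$. ∎

The difficulty is that $b_k$ never moves up. An early, coarse stage may push it below $\mu$, and no later stage can undo this. We measure the damage by

$$\Delta_k=R^*-R(\min\{b_k,\mu\}).$$

This quantity starts at $\Delta_0=0$ and is non-decreasing in $k$. By its definition and Lemma 3.4,

$$R(b_k)\le R^*-\Delta_k\qquad\text{and}\qquad R(a_k)\ge R^*-\Delta_k-10\eta_k.\tag{3}$$

**Lemma 3.7.** *For every stage $k$ and every $p\in[0,1]$,*

$$\gamma_k\big(S(b_k)-S(p)\big)+\Delta_k-\Delta_{k-1}\le R^*-R(p)+20\eta_k.\tag{4}$$

*In particular, $\Delta_k\le\Delta_{k-1}+20\eta_k$.*

*Proof.* Let $D(\gamma,b)=\max_{p\in[b,1]}\{R_\gamma(p)-R_\gamma(b)\}$. For fixed $b$ this is a maximum of affine functions of $\gamma$, so it is convex in $\gamma$. For $\gamma\le b$, Lemma 2.7(a) gives

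$$D(\gamma,b)=R_\gamma(\mu(\gamma))-R_\gamma(\min\{b,\mu(\gamma)\}).$$

Thus $\Delta_k=D(0,b_k)$. Put $e_k=D(\gamma_k,b_k)$. By Lemma 3.4 and convexity,

$$e_k\le D(\gamma_k,b_{k-1})+10\eta_k\le\tfrac18e_{k-1}+\tfrac78\Delta_{k-1}+10\eta_k.$$

We claim that $e_k\le\Delta_{k-1}+20\eta_k$. By the last display, it suffices to have $e_{k-1}\le\Delta_{k-1}+80\eta_k$. For $k=1$ this holds because $e_0=0$. For $k\ge2$ it follows by induction, since $\Delta_{k-2}\le\Delta_{k-1}$ and $\eta_{k-1}=4\eta_k$.

Since $b_k\le\mu(\gamma_k)$, every $p\in[0,1]$ satisfies

$$R(p)-R(b_k)+\gamma_k\big(S(b_k)-S(p)\big)=R_{\gamma_k}(p)-R_{\gamma_k}(b_k)\le e_k.$$

Combining this with the claim and (3) gives (4). For the last statement, take $p=\mu$ if $b_k<\mu$. Otherwise $\Delta_k=0$. ∎

**Lemma 3.8.** *If stage $k$ passes, then $\eta_k\le\gamma_k$ and $\Delta_k\le200\eta_k$. If it fails, then $w_F(\eta_k)<24h_k$.*

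*Proof.* The test estimates $S(a_k)-S(b_k)$ with error at most $2\eta_k\le h_k$.

If the stage passes, then $S(a_k)-S(b_k)\ge h_k$. Hence $h_k\le1$, which means $\eta_k\le\gamma_k$. If $b_k\ge\mu$, then $\Delta_k=0$. Otherwise $a_k<b_k<\mu$. Inequality (4) at $p=\mu$ gives $S(b_k)-S(\mu)\le20h_k$, and (3) gives $R(b_k)-R(a_k)\le10\eta_k$. Lemma 2.7(b), applied to these three prices, now gives $\Delta_kh_k\le10\eta_k\cdot20h_k$.

If the stage fails, then $S(a_k)-S(b_k)<3h_k$. Inequality (4) at $p=r_{\eta_k}$ gives $S(b_k)-S(r_{\eta_k})\le21h_k$. Lemma 3.6 gives $S(l_{\eta_k})\le S(a_k)$. Adding these three inequalities proves the claim. ∎

**Theorem 3.9.** *For all $T\ge2$ and $\delta\in(0,1)$, the descending-burn policy is $\delta$-collusion-free on regular priors. There is an absolute constant $C$ such that, for every regular $F$,*

$$\mathrm{Loss}_F\le C\sqrt{\log T}\;\Psi_F\big(T,\ln(2T/\delta)\big).$$

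*Proof.* By Lemma 2.9(c), it is enough to bound the loss by $O(\Psi)$, where $\Psi=\Psi_F(T,\Lambda)\ge2\sqrt{T\Lambda}$. If $T<8\Lambda$, all offers are collusion-free and the loss is at most $T\le2\Psi$.

Assume $T\ge8\Lambda$. Collusion-freeness follows from Lemma 3.6. The event that some probe is inaccurate contributes at most $1$ to the expected loss, so suppose that all probes are accurate. Put $B_j=2^{K+j}\Lambda$.

*The probes of run $j$ lose $O(B_j)$.* A block of stage $k$ has a price $p\in[a_{k-1},b_{k-1}]$ and earns $\max\{0,R_{\gamma_{k-1}}(p)\}$. This expression is non-decreasing in $p$ up to $\mu(\gamma_{k-1})$, so it is at least $R(a_{k-1})-\gamma_{k-1}$. If $k\ge2$, the previous stage passed. By (3) and Lemma 3.8, the block loses at most

$$\gamma_{k-1}+\Delta_{k-1}+10\eta_{k-1}\le211\gamma_{k-1}.$$

This bound also holds for $k=1$, as $\gamma_0=1$. The stage has $O(\Lambda/\eta_k^2)$ blocks, so it loses $O(\Lambda\gamma_k/\eta_k^2)=O(2^{2j+k}\Lambda)$. The sum over $k\le K-j$ is $O(B_j)$.

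*Committing in run $j$ loses $O(B_j)$.* Let $k=K-j$. Either $k=1$ or stage $k-1$ passed, so $\Delta_{k-1}\le800\eta_k$. By (3) and Lemma 3.7, each remaining block loses at most $830\eta_k$. Also $T\eta_k\le8^{K+1}\Lambda\cdot2^{j-2K}=8B_j$.

Let $J$ be the run that commits. Since $B_j$ doubles with $j$, the total loss is $O(B_J)$.

*Bounding $B_J$.* If $J=0$, then $B_0\le\Lambda(T/\Lambda)^{1/3}\le\sqrt{T\Lambda}\le\Psi$. Otherwise, run $j=J-1$ failed at some stage $k\le K-j$. At that stage $\eta_k\ge2^{j-2K}$ and $h_k\le2^{K-2j}$. Take any $\epsilon>0$.

- If $\epsilon\ge2^{j-2K}$, then $T\epsilon\ge8^K\Lambda\cdot2^{j-2K}=B_j$.
- If $\epsilon<2^{j-2K}$, then Lemma 3.8 gives $w_F(\epsilon)<24\cdot2^{K-2j}$. Hence $\Lambda/(\epsilon w_F(\epsilon))\ge B_j/24$.

Thus $\Psi\ge B_j/24$, and $B_J=2B_j\le48\Psi$. ∎

The *optimal loss* on $F$ is the infimum of $\mathrm{Loss}_F$ over all policies that are $\delta$-collusion-free on regular priors. Below, $\tilde O$ and $\tilde\Theta$ hide powers of $\log T$.

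**Corollary 3.10.** *Fix $0<\delta\le1/16$.*

*(a) The optimal loss on the uniform prior is $\tilde\Theta(T^{3/5})$.*

*(b) The descending-burn policy loses $\tilde O(T^{2/3})$, uniformly over regular priors. There is a fixed prior with monotone hazard rate whose optimal loss is $\Omega(T^{2/3})$.*

*(c) For each $\kappa\in(1/2,2/3)$, some regular prior has optimal loss $\tilde\Theta(T^\kappa)$.*

*Proof.* The uniform prior has $R(p)=\frac14-(p-\frac12)^2$. So $F(\mu)=1/2$ and $w_F(\epsilon)=\min\{1,2\sqrt\epsilon\}$, which gives $\Psi_F(T,L)=\Theta(T^{3/5}L^{2/5})$ for $L\le T$. Theorems 3.3 and 3.9 now give (a). The upper bound in (b) follows from Theorem 3.9 and Lemma 2.9(b). For the remaining claims, apply the two theorems to the priors of Appendix A. ∎

## 4 The Non-Regular Case

When the prior is known, the monopoly price is collusion-free with or without regularity [6]. When the prior must be learned, the two cases are very different. A non-regular prior can hide a tiny cluster of values just below the posted price, and a tiny cashback that attracts this cluster benefits both parties.

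**Theorem 4.1.** *Consider a policy that is $\delta$-collusion-free on all priors, and allow it to observe the exact values of all past bidders. Under the uniform prior, the miner's expected revenue in every block is at most $\delta=4\delta R^*$.*

*Proof.* Fix a block $t$ and an integer $N>t$. Divide $[0,1]$ into $N^2$ equal cells, and draw $N$ cells independently and uniformly. Let $\tilde F$ be the random prior that picks one of the $N$ indices uniformly, and then picks a uniform point in the cell with that index.

Let $A$ be the event that the first $t-1$ bidders use distinct indices. Then $\Pr[A]\to1$ as $N\to\infty$. Condition on any sequence of distinct indices. The observed values are then independent and uniform on $[0,1]$, so the offer $(p,\beta)$ of block $t$ has the same law as under the uniform prior. The $N-t+1$ cells with unused indices remain uniform, and are independent of each other and of the offer.

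Write $x=p-\beta$. Suppose that one of these cells lies inside $(p-x/N,\,p)$, and let $z$ be its left endpoint. Then $\tilde S(z)\ge\tilde S(p)+1/N$, so

$$(z-\beta)\tilde S(z)>x\left(1-\tfrac1N\right)\tilde S(z)\ge x\left(\tilde S(z)-\tfrac1N\right)\ge x\tilde S(p).$$

The offer is therefore not collusion-free for $\tilde F$.

The interval $(p-x/N,p)$ contains at least $xN-2$ of the $N^2$ cells. The guarantee of the policy holds for every realization of $\tilde F$, and hence on average. With the expectation taken under the uniform prior,

$$\delta\ge\Pr[A]\cdot\mathbb E\left[1-\left(1-\frac{\max\{xN-2,0\}}{N^2}\right)^{N-t+1}\right].$$

Let $N\to\infty$. Bounded convergence gives $\mathbb E[1-e^{-x}]\le\delta$. Under the uniform prior the offer earns $x(1-p)\le x(1-x)\le1-e^{-x}$, which proves the theorem. ∎

The linear dependence on $\delta$ is the right one. To show this, we use the one-sided maximal inequality of Riesz [14]: for an integrable $\psi\ge0$ on $\mathbb R$ and $\lambda>0$, the set of points $p$ for which some $p'<p$ satisfies $\int_{p'}^p\psi>\lambda(p-p')$ has Lebesgue measure at most $\lambda^{-1}\int\psi$.

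**Proposition 4.2.** *Fix $\delta\in(0,1)$. For each $T$ there is a policy that observes only sales and is $\delta$-collusion-free on all priors, such that on every fixed prior the miner's expected total revenue is at least $(1-o(1))\,\delta TR^*/64$ as $T\to\infty$.*

*Proof.* Let $n=\lceil T^{1/4}\rceil$. Probe the prices $1/n,2/n,\dots,1$ with accuracy $1/n$, burning every payment. This takes $o(T)$ blocks, and all probes are accurate with probability at least $1-\delta/(2T)$. Let $y$ be a probed price that maximizes $y\hat S(y)$.

If $y\hat S(y)<4/n$, post $(0,0)$ from then on. Otherwise put $x=\delta y/32$, draw $p$ once, uniformly from $[y/2,y]$, and post $(p,p-x)$ from then on.

Assume that the probes are accurate. Rounding $\mu$ down to a multiple of $1/n$ shows that $y\hat S(y)\ge R^*-2/n$. Also $R(y)\ge y\hat S(y)-1/n$. So the second branch is taken for all large $T$, and whenever it is taken, $R(y)\ge R^*/2$. In that branch each remaining block earns at least $xS(y)\ge\delta R^*/64$.

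Suppose that $(p,p-x)$ is not collusion-free. Then some $p'\in[p-x,p)$ satisfies $(x-(p-p'))S(p')>xS(p)$, and so

$$\int_{p'}^pf>\frac{S(y)}x\,(p-p').$$

Here $p'\ge y/4$. Apply the maximal inequality to $\psi=f\cdot\mathbf 1_{[y/4,1]}$, whose integral is $S(y/4)\le4R^*/y\le8S(y)$. The bad prices $p$ have measure at most $8x$, so one is drawn with probability at most $16x/y=\delta/2$. Adding the probability of an inaccurate probe gives at most $\delta$. ∎

*Remark 4.3.* As in [6], we rule out every profitable collusion, however small its gain, and Theorem 4.1 relies on very small gains. We have not determined the optimal loss when small gains are tolerated, or when several bidders compete in a block. The logarithmic gap between Theorems 3.3 and 3.9 also remains open.

## A Constructing Priors with a Prescribed Loss Exponent

**The exponent $2/3$.** Let $f=1/2$ on $[0,2/3]$ and $f=2$ on $(2/3,1]$. The density is non-decreasing, so the hazard rate is monotone and the prior is regular. Its revenue curve is

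$$R(p)=\begin{cases}p(1-p/2)&p\le2/3,\\2p(1-p)&p>2/3.\end{cases}$$

The slope is at least $1/3$ to the left of $2/3$ and at most $-2/3$ to the right. Hence $\mu=2/3$, $F(\mu)=1/3$, and

$$w_F(\epsilon)\le\tfrac12\cdot3\epsilon+2\cdot\tfrac32\epsilon=\tfrac92\epsilon.$$

It follows that $\Psi_F(T,L)=\Theta(T^{2/3}L^{1/3})$ for $L\le T$.

**The exponents between $1/2$ and $2/3$.** For $\alpha>1$ and $q\in[0,1]$, let

$$\rho(q)=\frac{1-|2q-1|^\alpha}{2\alpha}.$$

This function is strictly concave and continuously differentiable, with $\rho(0)=\rho(1)=0$ and $\rho'(0)=1$. So $\rho(q)/q$ decreases from $1$ to $0$, with a continuous negative derivative on $(0,1]$. Let $S$ be its inverse. This defines a prior with $R(p)=\rho(S(p))$. Concavity of $\rho$ gives the inequality of Lemma 2.7(b), which is equivalent to (1), so the prior is regular.

We have $F(\mu)=1/2$ and $w_F(\epsilon)=\min\{1,(2\alpha\epsilon)^{1/\alpha}\}$. For $L\le T$, therefore,

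$$\Psi_F(T,L)=\Theta\!\left(T^{\frac{\alpha+1}{2\alpha+1}}L^{\frac{\alpha}{2\alpha+1}}\right).$$

As $\alpha$ ranges over $(1,\infty)$, the exponent of $T$ ranges over $(1/2,2/3)$. The case $\alpha=2$ is the uniform prior.
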